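# DECENTRALIZED LEARNING OF A GLOBALLY STABLE EQUILIBRIUM: TWO AGENTS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

When learning is modeled as a recursive stochastic algorithm, a proof of convergence usually has two parts. One shows that an associated differential equation is stable, and one finds a way to keep the estimates from running off. Ljung (1977) supplies the second part with a projection operator. In an economy, however, the estimate is a list of individual estimates, and nobody is in a position to project the whole list. Marcet and Sargent (1989) therefore let each agent project its own estimate. Moreno and Walker (1995) show that the known proofs do not cover this decentralized projection, and they leave open whether the obstacle can be overcome. They also object (Moreno and Walker, 1994) that Ljung's method ties the agents' beliefs closely to the equilibrium that is to be learned.

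For a single decision maker this last objection has an answer. The expanding truncations of Chen and Zhu (1986) find a globally stable equilibrium with no information about its location or about the growth of the vector field. Lei and Chen (2020) extend the method to networks in which the agents tell one another how often they have truncated. Other criteria for boundedness, such as that of Borkar and Meyn (2000), add hypotheses about the field at infinity. Can agents who do not communicate obtain convergence from global stability alone, by projection or by any other device?

We will show that the answer depends on how many agents there are. Each agent observes only its own component of the field, with noise. The agents share a calendar and may use unlimited memory and common randomization. They do not know where the equilibrium is.

*Two agents can learn*, if they know some bound on the growth of the field and its derivative, however generous the bound may be. A single rule then converges almost surely for every globally stable system that respects the bound. The noise is assumed to be a martingale difference sequence with bounded variance.

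*Three agents cannot*, if the growth bound $F$ satisfies $\int^\infty dr/F(r)<\infty$, as $(1+r)^{1.01}$ does. Any rule that works when the agents do not interact sends the estimates to infinity, with probability as near one as we please, in some smooth, globally stable system that respects the bound. Here the noise is assumed to be independent over time and to have a positive density. Under the same assumption, two agents also fail if they have no growth bound at all.

The closest impossibility theorems concern games. Hart and Mas-Colell (2003) show that a class of uncoupled dynamics cannot always make Nash equilibrium stable. Babichenko (2012) shows that players who see only their own payoffs cannot always converge to a pure equilibrium of a finite game. In our setting the natural dynamic is globally stable by assumption, and the entire difficulty is to keep the estimates bounded. Like Babichenko, we use the fact that an agent may be unable to tell that the others have not settled. The construction of a counterexample in stages, each waiting for the learner to commit itself, follows the pattern of Gold (1967).

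## 1. The Rules and the Theorems

There are $N$ agents. Agent $i$'s estimate is $x_i\in\mathbb R^{n_i}$, with $n_i\ge1$, and $x=(x_1,\dots,x_N)\in\mathbb R^n$. We write $|x|$ for the largest absolute value of a coordinate of $x$, and $\|\cdot\|$ for the corresponding matrix norm. At date $t=0,1,\dots$ the agents hold the estimates $x(t)$, and agent $i$ then observes

$$y_i(t+1)=f_i(x(t))+\omega_i(t+1). \tag{1}$$

The Associated Differential Equation (ADE) is $\dot x=f(x)$, and $\Phi_s(p)$ denotes its solution from $p$ at time $s$.

The familiar algorithm adds a small multiple of $y_i(t+1)$ to $x_i(t)$ and perhaps projects the result. We allow much more. A *decentralized rule* is any list of Borel functions $\psi_{i,t}$ that determine the estimates by

$$x_i(t)=\psi_{i,t}\big(\xi,y_i(1),\dots,y_i(t)\big), \tag{2}$$

where $\xi$ is a random variable available to all the agents.

A *stable system* is a continuously differentiable $f:\mathbb R^n\to\mathbb R^n$ whose ADE has a Lyapunov stable stationary point $x^*$ to which every solution converges. We will use the standard consequence that the solutions starting in a bounded set remain in a bounded set and converge uniformly. A stable system is *separable* if each coordinate of $f$ depends only on the same coordinate of $x$. A rule *learns* $f$ if (1) & (2) yield $x(t)\to x^*$ almost surely.

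A *growth bound* is a continuous nondecreasing function $F:[0,\infty)\to[1,\infty)$. We denote by $\mathscr S(F)$ the class of stable systems for which there is a constant $K$ such that

$$|f(x)|+\|Df(x)\|\le K\,F(|x|)\quad\text{for all }x. \tag{3}$$

A rule may depend on $F$ and on the dimensions, but not on $f$. Note that $\mathscr S(e^r)$ contains every stable system in which $f$ and $Df$ grow polynomially.

The law of the noise is fixed throughout. The positive results use the first of the following assumptions, and the negative results use the second. Independent standard normal vectors, independent of $\xi$, satisfy both.

(S1) $E[\omega(t+1)\mid\omega(1),\dots,\omega(t)]=0$ for each $t$, and $\sup_tE|\omega(t)|^2<\infty$.

(S2) The variables $\xi,\omega(1),\omega(2),\dots$ are independent, and each $\omega_i(t)$ has an everywhere positive density on $\mathbb R^{n_i}$.

**Convergence Theorem (Two Agents):** Assume S1 and $N\le2$. For every growth bound $F$ there is a decentralized rule that learns every system in $\mathscr S(F)$.

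With more agents, what matters is Osgood's condition against explosion in finite time.

**Condition O:** $\int_0^\infty dr/F(r)=\infty$.

**First Impossibility Theorem (Three Agents):** Assume S2 and $N\ge3$, and let $F$ violate Condition O. If a decentralized rule learns every separable system in $\mathscr S(F)$, then for each $\eta>0$ there is a $C^\infty$ system in $\mathscr S(F)$ for which

$$P\{|x(t)|\to\infty\}\ge1-\eta. \tag{4}$$

In particular, no decentralized rule learns every system in $\mathscr S(F)$.

**Second Impossibility Theorem (No Growth Bound):** Assume S2 and $N\ge2$. If a decentralized rule learns every separable system with $f$ and $Df$ bounded, then for each $\eta>0$ there is a $C^\infty$ stable system for which (4) holds.

In both counterexamples $Df(x^*)$ is diagonal with negative diagonal entries, so the equilibrium is not degenerate.

The following proposition shows that the restriction on $F$ in the First Impossibility Theorem is exact. It is a simple adaptation of the shadowing method of Benaïm and Hirsch (1996), and we include it only to complete the classification.

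**Proposition:** Assume S1 and Condition O. For every $N$ there is a decentralized rule that learns every system in $\mathscr S(F)$.

Thus, under S1 and S2, *some decentralized rule learns all of $\mathscr S(F)$ if and only if there are at most two agents or Condition O holds.*

Section 2 contains the proof of the First Impossibility Theorem, section 3 the proofs of the positive results, and section 4 the proof of the Second Impossibility Theorem.

## 2. Proof of the First Impossibility Theorem

An *environment* is a sequence of Borel vector fields $g(t,\cdot)$, used in place of $f$ at the successive dates in (1). The rule is fixed, and all the processes we compare are built from the same $\xi$ and $\omega$. The first lemma says that an agent who is eventually left alone must converge, whatever has happened to it before.

**Lemma 1:** Assume S2.

(a) The null sets of the law of $H_i(s)=(\xi,y_i(1),\dots,y_i(s))$ are the same in every environment.

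(b) Let $h$ be a separable system that the rule learns, with stationary point $a$. In any environment, $x_i(t)\to a_i$ almost surely on the event that $g_i(t,x(t))=h_i(x_i(t))$ for all large $t$.

*Proof.* Given the past of all the agents, $y_i(t+1)$ is a translate of $\omega_i(t+1)$, so its conditional law is equivalent to Lebesgue measure. By induction, the law of $H_i(s)$ is equivalent to the product of the law of $\xi$ and Lebesgue measure. This proves (a).

Fix $s$. Let $\tilde x_i$ be the path obtained by starting from $H_i(s)$ and giving agent $i$ the observation $h_i(\tilde x_i(t))+\omega_i(t+1)$ for each $t\ge s$. This path is a Borel function of $H_i(s)$ and the later noise, which are independent. In the environment $h$ it is the agent's actual path, so it converges to $a_i$ almost surely. By (a) and Fubini's theorem, it does so in every environment. On the event that $g_i(t,x(t))=h_i(x_i(t))$ for all $t\ge s$, we have $x_i=\tilde x_i$. Taking the union over $s$ proves (b). ■

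Fix two nondecreasing $C^\infty$ functions $\theta$ and $\sigma$. The function $\theta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\sigma$ is odd, equals the identity near $0$, and equals $1$ on $[1,\infty)$.

We will use only the first coordinates of agents 1, 2, and 3. Every other coordinate $s$ is given the field $-\sigma(s)$ in every system and environment below. This affects neither stability nor the use of Lemma 1, so we suppress those coordinates and write $x\in\mathbb R^3$.

The construction proceeds in stages, with three rotating roles. In stage $k$, agent $A$ has settled at a level $a_k$, and nothing it observes suggests that anything is wrong. Agent $B$ is being drawn to a higher level $a_{k+1}$. Agent $C$ is pushed upward at a speed that would carry the ADE to infinity in finite time. Under any rule, however, $C$ has reached only a finite height by the date at which $B$ settles. Above that height we place a switch that releases $A$. The agents thus reach the switch after $B$ has settled, and they go on to the next stage. Solutions of the ADE reach the switches too early, and they are sent back to the equilibrium.

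We first define the system for arbitrary levels $a_0,a_1,\dots$ with $a_{k+1}\ge a_k+20$. The levels will be fitted to the rule afterward.

Let $\kappa$ be a smooth probability density supported in $[-1,1]$, and put

$$\varphi(s)=\int F\big(\max\{|s-v|-1,0\}\big)\,\kappa(v)\,dv .$$

Then $\varphi$ is smooth, $1\le\varphi(s)\le F(|s|)$, and $|\varphi'(s)|$ is at most a constant times $F(|s|)$. Since $\varphi(s)\ge F(\max\{|s|-2,0\})$ and Condition O fails, $1/\varphi$ is integrable. Choose $\delta\in(0,\frac1{10}]$ with $\delta\int_{\mathbb R}ds/\varphi(s)\le\frac16$, and let $\varepsilon=\delta/4$.

Let $a_*=a_0-10$. Define $h_{-1}=\varphi$, $h_0(s)=-\varepsilon\sigma(s-a_*)$, and, for $k\ge1$,

$$h_k(s)=\big[1-\theta(s-a_k+6)\big]\varphi(s)-\theta(s-a_k+6)\,\varepsilon\,\sigma(s-a_k). \tag{5}$$

All these functions lie between $-\varepsilon$ and $\varphi$. For $k\ge1$, $h_k$ is positive below $a_k$ and negative above it, so $\dot s=h_k(s)$ is stable. It equals $\varphi$ for $s\le a_k-6$, and $|h_k|\le\varepsilon$ for $s\ge a_k-5$.

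When a stage $k\ge0$ is under discussion, $A,B,C$ denote the agents congruent to $k,k+1,k+2$ modulo 3. The field of stage $k$ is

$$\begin{aligned}
g^k_A(x)&=h_k(x_A),\qquad g^k_B(x)=h_{k+1}(x_B),\\
g^k_C(x)&=\theta(x_B-a_{k+1}+8)\,\varphi(x_C)+\big[1-\theta(x_B-a_{k+1}+8)\big]h_{k-1}(x_C).
\end{aligned} \tag{6}$$

Define

$$\begin{aligned}
S_k&=\{x: x_A\ge a_k-1,\ \max\nolimits_jx_j\le a_{k+2}-10\},\\
U_k&=\{x: x_A> a_k-2,\ \max\nolimits_jx_j< a_{k+2}-9\},\\
\chi_k(x)&=\theta(x_A-a_k+2)\prod\nolimits_j\theta(a_{k+2}-9-x_j).
\end{aligned}$$

The function $\chi_k$ equals 1 on $S_k$ and vanishes outside $U_k$. A bounded set meets only finitely many $U_k$, and $U_k\cap U_m$ is empty when $m\ge k+2$. Finally, let $e(x)=(h_0(x_1),h_0(x_2),h_0(x_3))$ and

$$f=\sum_{k\ge0}\Big[\chi_k\prod_{m<k}(1-\chi_m)\Big]g^k+\Big[\prod_{m\ge0}(1-\chi_m)\Big]e. \tag{7}$$

Thus $f(x)$ is a convex combination of $e(x)$ and those $g^k(x)$ for which $x\in U_k$.

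**Lemma 2:** For any such levels, $f$ is a $C^\infty$ system in $\mathscr S(F)$, and $f=g^k$ on $S_k$ for every $k$.

*Proof.* At most two of the $\chi_k$ are nonzero at any point, and their derivatives are uniformly bounded. Smoothness and (3) therefore follow from the bounds on $\varphi$ and $\varphi'$.

On $U_k\cap U_{k+1}$ we have $x_B>a_{k+1}-2$ and $x_C<a_{k+2}-9$. By (5) and (6), both $g^k$ and $g^{k+1}$ have there the components $h_k(x_A)$, $h_{k+1}(x_B)$, and $\varphi(x_C)$. Since $e$ has weight zero on $S_k$, it follows that $f=g^k$ on $S_k$.

It remains to prove stability. Near $x^*=(a_*,a_*,a_*)$ we have $f(x)=-\varepsilon(x-x^*)$, so $x^*$ is Lyapunov stable. Also, $f_j(x)>0$ whenever $x_j<a_*$, so the coordinates of every forward solution are bounded below. To control them from above, put

$$w(x)=\delta\sum_{l=1}^3\int_{-\infty}^{x_l}\frac{ds}{\varphi(s)}\in\Big[0,\frac12\Big],\qquad u_j(x)=x_j-w(x).$$

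For each agent $j$, choose a continuous, strictly increasing $\ell_j:\mathbb R\to\mathbb R$ such that, for every $k\ge0$ congruent to $j$ modulo 3,

$$\ell_j(a_k-4)=k-\tfrac52,\qquad \ell_j(a_k-3)=k. \tag{8}$$

Let $V(x)=\max_j\ell_j(u_j(x))$, and call $j$ *binding* at $x$ if it attains the maximum. We claim that

$$V(x)\ge0\ \text{ and } j\text{ binding at }x\quad\Longrightarrow\quad u_j'(x)f(x)<0. \tag{9}$$

It is enough to verify this inequality for each of the fields combined in (7). Note that $u_j'(x)v=v_j-\delta\sum_lv_l/\varphi(x_l)$.

Consider first $e$. Let $k\in\{0,1,2\}$ be congruent to $j$. Since $\ell_j(u_j)\ge0>k-\frac52$, we have $x_j>a_k-4\ge a_*+6$. Hence $e_j(x)=-\varepsilon$, and $u_j'(x)e(x)\le-\varepsilon+3\delta\varepsilon<0$.

Now consider $g^k$ at a point of $U_k$. There $u_A>a_k-3$, so

$$V>k\quad\text{on }U_k. \tag{10}$$

Agent $C$ is not binding, because $u_C<a_{k+2}-4$ gives $\ell_C(u_C)<k-\frac12$. If $B$ is binding, then (8) and (10) give $x_B>a_{k+1}-4$, so $g^k_B\le\varepsilon$. And $g^k_A\le\varepsilon$ throughout $U_k$. Thus $g^k_j\le\varepsilon$ for every binding $j$.

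On the other hand, some agent $l$ has $g^k_l=\varphi(x_l)$. This is true of $B$ if $x_B\le a_{k+1}-6$, and of $C$ otherwise. The other two components are at least $-\varepsilon$. Therefore

$$u_j'(x)g^k(x)\le\varepsilon-\delta(1-2\varepsilon)<0,$$

and (9) is proved.

By (9), whenever $V(x)\ge0$ we have $V(\Phi_s(x))<V(x)$ for all small $s>0$. Each set $\{V\le m\}$ with $m\ge0$ is therefore forward invariant. The coordinates are bounded above on these sets, so every forward solution is bounded and exists for all time. Suppose that $V$ remained positive along a solution. It would decrease to a limit $m\ge0$, and it would equal $m$ on the solution's limit set, which is nonempty and invariant. This contradicts (9). Hence every solution enters $\{V\le0\}$ and stays there. By (10), $f=e$ on that set, so the solution converges to $x^*$. ■

*Completion of the Theorem's Proof*

Let $\eta_k=2^{-k-3}\eta$. We choose the levels, together with dates $0=t_0<t_1<\cdots$, by induction, starting with $a_1=0$. In the environments below we replace the component $h_0(x_A)$ of $g^0$ by the constant $-\varepsilon$. This makes no difference on $S_0$, and it allows us to use $g^0$ before $a_0$ has been chosen.

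At step $k$, the dates $t_0,\dots,t_k$ and the fields $g^0,\dots,g^k$ are already determined. Let $x^k(t)$ be the process whose environment is $g^m$ for $t_m\le t<t_{m+1}$, $m<k$, and is $g^k$ for all $t\ge t_k$. Agent $B$ eventually faces the field $h_{k+1}$, which is part of a separable system in $\mathscr S(F)$. By Lemma 1, $x^k_B(t)\to a_{k+1}$ almost surely. We may therefore choose $t_{k+1}>t_k$ so that, with probability at least $1-\eta_k$,

$$x^k_B(t)\ge a_{k+1}-1\quad\text{for all }t\ge t_{k+1}. \tag{11}$$

Next choose $a_{k+2}\ge a_{k+1}+20$ so that, with probability at least $1-\eta_k$,

$$|x^k(t)|\le a_{k+2}-10\quad\text{for all }t\le t_{k+1}. \tag{12}$$

At step 0, also set $a_0=-a_2$. The field $g^{k+1}$ is now determined, and the induction continues.

Let $\hat x(t)$ be the process whose environment is $g^k$ for $t_k\le t<t_{k+1}$, for every $k$. Then $\hat x(t)=x^k(t)$ for $t\le t_{k+1}$. Moreover, $\hat x_B(t)=x^k_B(t)$ for $t\le t_{k+2}$, because $g^k$ and $g^{k+1}$ give that agent the same field $h_{k+1}(x_B)$ and hence the same observations.

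With probability at least $1-\eta$, (11) and (12) hold for every $k$. On this event,

$$\hat x(t)\in S_k\quad\text{whenever }t_k\le t<t_{k+1}. \tag{13}$$

Since $f=g^k$ on $S_k$, induction on $t$ shows that the process generated by $f$ coincides with $\hat x$ on this event. By (13), it tends to infinity. ■

**Remark 1:** The constant $K$ for the system (7) does not depend on the levels. We can make it as small as we like by multiplying all the fields by a positive constant. Knowing $K$ would therefore not help the agents.

**Remark 2:** Nor would it help to know that the estimates and the equilibrium lie in the open cube $(-1,1)^n$, if nothing is assumed about regularity at its boundary. Take $F(r)=(1+r)^2$ and apply $\tanh$ to each coordinate. This multiplies each coordinate of the field by a positive function of that coordinate alone, so the use of Lemma 1 is unchanged. The transformed fields are bounded, because $|f_j(x)|\le\varphi(x_j)$. Thus, under S2, no rule for three agents learns all the bounded smooth systems on the open cube whose equilibrium is stable and attracts the whole cube.

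## 3. Proof of the Convergence Theorem

Our rules are assembled from pieces of an ordinary decentralized projection algorithm. A *run* with radius $R$, duration $T$, and $M$ steps starts at a point $z(0)=p$ with $|p|\le R$ and uses the gain $\gamma=T/M$. At step $m$ the agents hold the estimate $z(m-1)$. Agent $i$ adds $\gamma$ times its observation to $z_i(m-1)$, obtaining $\tilde z_i(m)$, and takes $z_i(m)$ to be the nearest point of $[-R,R]^{n_i}$, coordinate by coordinate. It *projects* if $z_i(m)\ne\tilde z_i(m)$. The point $z(M)$ is the run's *endpoint*.

**Lemma 3:** Let $R,T,\Lambda\ge1$, $\rho\in(0,1]$, and $\eta>0$, and put $\beta=\rho e^{-\Lambda T}/4$. There is an $M$, depending only on these numbers and $n$, with the following property. Assume S1, with $\sup_tE|\omega(t)|^2\le\Lambda$, and let $f$ be a stable system with $|f|+\|Df\|\le\Lambda$ on $\{|x|\le R+2\}$. For a run beginning at a given date, there is an event of probability at least $1-\eta$ on which, whatever the starting point $p$:

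(a) If no agent projects, then $|z(m)-\Phi_{m\gamma}(p')|\le\rho$ for all $m\le M$ and all $p'$ with $|p'-p|\le\beta$.

(b) If $|\Phi_s(p)|\le R-1$ for $0\le s\le T$, then no agent projects.

*Proof.* Let $W(m)$ be $\gamma$ times the sum of the first $m$ noise terms of the run. By Doob's inequality,

$$P\{\max_m|W(m)|>\beta\}\le \frac{nT^2\Lambda}{M\beta^2}.$$

Choose $M$ so that the right side is at most $\eta$ and $T\gamma\Lambda^2\le2\beta$. Assume that $\max_m|W(m)|\le\beta$.

Let $d_m=|\tilde z(m)-\Phi_{m\gamma}(p')|$, with $d_0=|p-p'|\le\beta$. Suppose that nobody has projected before step $m$ and that $d_l\le\rho$ for $l<m$. Since $\gamma\Lambda<1$, the solution from $p'$ stays in $\{|x|\le R+2\}$ until time $m\gamma$. Comparing the recursion with the integral form of the ADE gives

$$d_m\le2\beta+T\gamma\Lambda^2+\gamma\Lambda\sum_{l<m}d_l .$$

The same inequality holds at the earlier steps, so Gronwall's inequality yields $d_m\le4\beta e^{\Lambda T}=\rho$. Induction proves (a). Under the hypothesis of (b), take $p'=p$. Then $d_m\le\rho$ gives $|\tilde z(m)|\le R$, so nobody projects at step $m$ either. ■

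We call a run *accurate* if (a) and (b) hold.

The rule for two agents proceeds in rounds $k=1,2,\dots$. Every run in round $k$ has

$$R=k+1,\qquad T=k,\qquad \Lambda=kF(k+3),\qquad \rho=\rho_k=2^{-k-1}.$$

Let $\beta_k$ be the corresponding value of $\beta$. Fix a finite list $\Gamma_k$ of points of $[-1,1]^n$ that comes within $\beta_k$ of every point of that cube. The round will contain $1+(2k+1)\,\#\Gamma_k$ runs. We take $M$ from Lemma 3, with $\eta$ equal to $2^{-k}$ divided by that number. All the runs therefore begin at dates fixed in advance.

Agent $i$ enters round $k$ with a starting point $c_i(k)$, where $c_i(1)=0$. The round has three parts.

*Search.* The agents make one run from $c(k)$. Agent $i$ truncates the coordinates of its endpoint to $[-k,k]$ and calls the result $b_i(k)$.

*Test.* Agent $i$ sets $r_i=2^{-k}$, and the agents make $2k+1$ *sweeps*. A sweep consists of one run for each $v\in\Gamma_k$, which agent $i$ starts from $b_i(k)+r_iv_i$. Agent $i$ is *satisfied* with the sweep if it never projects and all its endpoints are within $r_i/2$ of $b_i(k)$. If it is not satisfied and $r_i<1$, it doubles $r_i$ for the next sweep. If it is not satisfied and $r_i=1$, it *fails* the round, though it still completes the sweeps.

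*Restart.* Agent $i$ also fails the round if $|b_i(k)|$ exceeds the number of earlier rounds it has failed. (This device is Chen and Zhu's.) It sets $c_i(k+1)=0$ if it failed round $k$ or round $k-1$, and $c_i(k+1)=b_i(k)$ otherwise.

Each agent uses only its own observations, so the rule is decentralized. Fix $f\in\mathscr S(F)$. The hypotheses of Lemma 3 hold for all large $k$. By the Borel–Cantelli Lemma, almost surely all but finitely many runs are accurate. We fix a realization with this property.

**Lemma 4:** If $k$ is large and no agent fails round $k$, then $|b(k)-x^*|\le1$.

*Proof.* An agent who does not fail is unsatisfied with at most $k$ sweeps. Hence some sweep satisfies both agents. With the radii of that sweep, let

$$Q=\{x:|x_i-b_i(k)|\le r_i\text{ for each }i\}.$$

Every $p'\in Q$ is within $\beta_k$ of the starting point of one of the sweep's runs, and nobody projects in that run. By Lemma 3(a), the $i$th component of $\Phi_k(p')$ is within $r_i/2+\rho_k\le r_i$ of $b_i(k)$. Thus $\Phi_k(Q)\subseteq Q$. The iterates of $\Phi_k$ carry each point of $Q$ to $x^*$ in the limit, and $Q$ is closed, so $x^*\in Q$. ■

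The next lemma plays the part of Moreno and Walker's Condition B.

**Lemma 5:** The sequence $\{c(k)\}$ has a bounded subsequence.

*Proof.* If there are infinitely many rounds that no agent fails, Lemma 4 gives $|c(k+1)|\le|x^*|+1$ infinitely often. Assume, then, that some agent fails in every late round.

If for infinitely many $k$ each agent fails at least one of the rounds $k-1$ and $k$, then $c(k+1)=0$ infinitely often. This covers the case $N=1$.

Otherwise, for every large $k$ one agent fails neither of these two rounds, and so the other fails both. It follows that from some round on, one fixed agent $i$ always fails and the other agent $j$ never does. Then $c_i(k)=0$ for large $k$, while $|c_j(k)|$ is eventually at most the total number of $j$'s failures, which is finite. ■

*Completion of the Theorem's Proof*

Let $X$ be a cube centered at 0, of radius at least $|x^*|+2$, that contains $c(k)$ for infinitely many $k$. Put

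$$\alpha_k=\rho_k+\sup_{p\in X}|\Phi_k(p)-x^*| .$$

Then $\alpha_k\to0$, and the solutions that start in $X$ are uniformly bounded. By Lemma 3, for large $k$ every run of round $k$ that starts in $X$ is free of projections and ends within $\alpha_k\le1$ of $x^*$.

Consequently, if $k$ is large and $c(k)\in X$, then $|b(k)-x^*|\le\alpha_k$. Each $c_i(k+1)$ is either $0$ or $b_i(k)$, so $c(k+1)\in X$ as well. Hence $|b(k)-x^*|\le\alpha_k$ for all large $k$.

The test runs then also start in $X$, and they end within $2\alpha_k$ of $b(k)$. Agent $i$ is therefore satisfied whenever $r_i\ge4\alpha_k$. Its initial radius is $2\rho_k\le2\alpha_k$, so its radius never exceeds $8\alpha_k$. Once $8\alpha_k<1$, the test causes no failures. The restart criterion causes only finitely many, because $|b_i(k)|$ is bounded and each failure raises the threshold by one.

Thus $c(k+1)=b(k)$ for large $k$, and the starting points of all the runs converge to $x^*$. Lemma 3(a) and Lyapunov stability now give $x(t)\to x^*$. ■

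**Remark 3:** Lemma 4 would hold for $N$ agents with $Nk+1$ sweeps. The essential use of $N\le2$ is in Lemma 5. With three agents, each of them can fail infinitely often, with a failure in every round, and yet there can always be one agent who has not failed recently.

*Proof of the Proposition*

Let $G(r)=\int_0^rdv/F(v)$. By Condition O, we can define $R_k$ by $G(R_k)=k^2$. Round $k$ now consists of a single run, with

$$R=R_{k+1},\quad T=1,\quad\Lambda=kF(R_{k+1}+2),\quad\rho=\rho_k=2^{-k}e^{-k(k+1)F(R_{3k})},\quad\eta=2^{-k}.$$

It starts from the preceding endpoint $c(k)$, with $c(1)=0$. Note that $|c(k)|\le R_k$. As before, almost surely all late runs are accurate.

By (3), $G(|x|)$ changes along solutions at rate at most $K$. Solutions therefore exist for all positive and negative times. For large $k$ and $0\le s\le1$, since $G'\le1$,

$$G(|\Phi_s(c(k))|)\le k^2+K\le(k+1)^2-1\le G(R_{k+1}-1).$$

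By Lemma 3, nobody projects and $|c(k+1)-\Phi_1(c(k))|\le\rho_k$.

Follow these two points backward for time $k+1$. For large $k$ both solutions stay in $\{|x|\le R_{3k}\}$, because $(k+1)^2+K(k+1)\le9k^2$, and on that cube $\|Df\|\le kF(R_{3k})$. Writing $p_k=\Phi_{-k}(c(k))$, Gronwall's inequality gives $|p_{k+1}-p_k|\le2^{-k}$. The sequence $\{p_k\}$ is therefore bounded, and $c(k)=\Phi_k(p_k)\to x^*$. Lemma 3(a) and Lyapunov stability give $x(t)\to x^*$. ■

## 4. Proof of the Second Impossibility Theorem

Without a growth bound, a system can be made stable by changes on a set so thin that the agents are unlikely ever to visit it. The next lemma makes this precise. It is in the spirit of Alberti's (1991) Lusin-type theorem for gradients.

**Lemma 6:** Let $g$ be a $C^\infty$ vector field on $\mathbb R^2$. Let $\mu$ be a Borel measure, finite on bounded sets, with $\mu\{g=0\}=0$. For each $\eta>0$ there is a $C^\infty$ stable system $f$ with $\mu\{f\ne g\}<\eta$ and with $f(x)=x^*-x$ near $x^*$.

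*Proof.* If $Z$ is a closed $\mu$-null set, outer regularity provides a smooth $\chi:\mathbb R^2\to[0,1]$ that vanishes on a neighborhood of $Z$ and satisfies $\mu\{\chi\ne1\}<\eta/2$. We call $\chi$ a cutoff for $Z$.

When $g(x)\ne0$, the points $p$ for which $g(x)$ and $p-x$ are linearly dependent form a line. By Fubini's theorem, there is a point $x^*$ such that, with $e(x)=x^*-x$, the closed set

$$Z_1=\{x:g(x)\text{ and }e(x)\text{ are linearly dependent}\}$$

is $\mu$-null. Note that $x^*\in Z_1$. Let $\chi_1$ be a cutoff for $Z_1$, and put $\bar g=\chi_1g+(1-\chi_1)e$.

Every $x\ne x^*$ has a neighborhood on which some fixed vector $v$ satisfies

$$v\cdot\bar g>0\quad\text{and}\quad v\cdot e>0. \tag{14}$$

If $x\in Z_1$, take $v=e(x)$. Otherwise choose $v$ with $v\cdot g(x)=v\cdot e(x)=1$.

Choose radii $0<r_1<r_2<\cdots$, tending to infinity, so that $\bar g=e$ on $\{|x-x^*|\le r_1\}$ and each square $\{|x-x^*|=r_m\}$ is $\mu$-null. Each shell $\{r_m\le|x-x^*|\le r_{m+1}\}$ is compact. It can therefore be cut by finitely many $\mu$-null horizontal and vertical lines, none passing through $x^*$, into closed pieces on each of which (14) holds for a single $v$. Let $Z_2$ be the union of the squares and of the parts of these lines that lie in their own shells. It is closed and $\mu$-null. Let $\chi_2$ be a cutoff for $Z_2$, and put

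$$f=\chi_2\bar g+(1-\chi_2)e .$$

Then $\mu\{f\ne g\}<\eta$.

Since $f=e$ near $Z_2$, solutions cross the squares only inward, and so they are bounded. Suppose that a solution stays in one shell from some time on. It can meet each of that shell's lines at most once, because $e$ crosses each line in only one direction. It therefore eventually remains in one piece. There $v\cdot f$ is bounded below by a positive constant, which is impossible for a bounded solution. Hence every solution enters $\{|x-x^*|\le r_1\}$, where $f=e$, and converges to $x^*$. ■

*Completion of the Theorem's Proof*

We use the first coordinates of agents 1 and 2 and treat all other coordinates as in section 2. We will build a field $g$, not necessarily stable, that drives the estimates to infinity, and then apply Lemma 6. The switch that was operated by a third agent will now be operated by a very close approach to $a_k$.

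Only countably many numbers are taken with positive probability by $x_1(t)$ or $x_2(t)$ at some date. By Lemma 1(a), they are the same in every environment. We choose all the levels $a_1,a_2,\dots$ outside this countable set, again at least 20 apart, and we put $a_0=-\infty$.

In stage $k$, let $A$ and $B$ be the agents congruent to $k$ and $k+1$ modulo 2. Redefine $h_0\equiv1$ and $h_k(s)=-\sigma(s-a_k)$ for $k\ge1$. Let $g^0_A=1$ and $g^0_B=h_1(x_B)$. For $k\ge1$, with widths $d_k>0$ still to be chosen, let

$$\begin{aligned}
\pi_k(x)&=\theta\big(|x_A-a_k|/d_k-1\big)\,\theta(a_{k+1}-3-x_B),\\
g^k_A(x)&=h_k(x_A),\qquad g^k_B(x)=\pi_k(x)h_{k-1}(x_B)+[1-\pi_k(x)]h_{k+1}(x_B).
\end{aligned}$$

These fields are smooth. Let $S'_k$ be the set $S_k$ of section 2, now in the plane, with the added requirement $|x_B-a_{k+1}|\ge3d_{k+1}$. Let $U'_k$ be $U_k$ with the added requirement $|x_B-a_{k+1}|>2d_{k+1}$.

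On $U'_k\cap U'_{k+1}$ we have $\pi_{k+1}=1$ and, if $k\ge1$, $\pi_k=0$. Both $g^k$ and $g^{k+1}$ therefore have there the components $h_k(x_A)$ and $h_{k+1}(x_B)$. Sets $U'_k$ with nonconsecutive indices are disjoint. The $g^k$ thus define a smooth field on the open set $\bigcup U'_k$, which contains the closed set $\bigcup S'_k$. Multiplying by a smooth cutoff, we obtain a smooth field $g$ on the plane with $g=g^k$ on each $S'_k$.

Choose $a_1$, and define the processes $x^k$ inductively as in section 2. For $k\ge1$, Lemma 1 gives $x^k_A(t)\to a_k$, so that $\pi_k(x^k(t))=0$ for all large $t$. For every $k\ge0$, then, agent $B$ eventually faces $h_{k+1}$, and Lemma 1 gives $x^k_B(t)\to a_{k+1}$ almost surely. Choose $t_{k+1}$ and $a_{k+2}$ as in (11) and (12). Since $x^k_B(t)\ne a_{k+1}$ almost surely, we can also choose $d_{k+1}$ so that, with probability at least $1-\eta_k$,

$$|x^k_B(t)-a_{k+1}|\ge3d_{k+1}\quad\text{for all }t\le t_{k+1}. \tag{15}$$

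Let $\Omega_0$ be the event that (11), (12), and (15) hold for every $k$. Its probability is at least $1-\frac34\eta$. Define $\hat x$ as before. When (11) holds, agent $B$ faces $h_{k+1}$ along $x^k$ at every date $t\ge t_{k+1}$. It faces the same field under $g^{k+1}$, so again $\hat x_B(t)=x^k_B(t)$ for $t\le t_{k+2}$. Therefore, on $\Omega_0$, we have $\hat x(t)\in S'_k$ for $t_k\le t<t_{k+1}$, and $\hat x$ is the process generated by $g$.

Define a measure on the plane by

$$\mu(D)=\sum_{t\ge0}P\big(\Omega_0\cap\{\hat x(t)\in D\}\big).$$

It is finite on bounded sets, because on $\Omega_0$ we have $|\hat x(t)|\ge a_k-1$ for all $t\ge t_k$. Also $\mu\{g=0\}=0$, because $g^0$ has no zeros and a zero of $g^k$, $k\ge1$, requires $x_A=a_k$, an event of probability zero.

Lemma 6 gives a stable system $f$ with $\mu\{f\ne g\}<\eta/4$. With probability at least $1-\eta$, the event $\Omega_0$ occurs and $\hat x$ never visits $\{f\ne g\}$. In that case $\hat x$ is also the process generated by $f$, and it tends to infinity. ■

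## 5. Concluding Remarks

A group of agents who pool their observations can be treated as one agent. Under a known growth bound, then, an economy divided into two isolated groups can learn every globally stable equilibrium, as an undivided economy can. An economy divided into three cannot, unless the bound satisfies Condition O. For these classes of nonlinear systems, no improvement in the design of a decentralized projection operator can remove the obstacle that Moreno and Walker identified.

Their analysis locates the difficulty in the step which shows that the projections eventually cease, and our results bear this out. Suppose that any number of agents agreed to restart from 0 in rounds $1,4,9,\dots$, and otherwise to continue from $b(k)$. The argument of section 3 would give $b(k)\to x^*$. But the estimates on which the agents act would return to 0 infinitely often. Three agents can find the equilibrium; what they cannot do is safely stop looking for it.

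The results have limits. The counterexamples are nonlinear and are fitted to the rule, so they do not exclude convergence in a narrower class of models. In particular, they do not decide whether a given algorithm with fixed projection sets converges under Moreno and Walker's Condition L. The rule for two agents is extremely slow, and we have analyzed it only for martingale difference noise, not for Ljung's general state equation. Its projections and restarts to 0 cease, but its tests continue forever, with vanishing amplitude. We do not know whether two agents can always succeed with a rule that eventually coincides with the unmodified recursive algorithm.
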